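# When Averaging Can Elect Any Stance: A Chaos Theorem for Pooling in Finite-Memory Language Models

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

## Abstract

Language models are averaged in two standard ways: by retraining on a mixture of their outputs (forward KL) and by distilling from several teachers (reverse KL). With unlimited capacity, any sequence of such averages predicts at least as well as its share-weighted average author. We prove that limited memory can remove every constraint on what the result says.

Our models pick a stance, then word it in $n$ tokens with a stance-specific, finite-window generator whose token probabilities are bounded below. All training is exact. Take two authors who word every stance differently and whose stance probabilities agree within a constant factor. For large $n$, suppose each pair of stances has its log-odds shifted by more than $Cn^{-1/3}$ in some average. Then *every* positive stance distribution is produced by an iterated average of these two authors, with any prescribed positive author shares.

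For long unigram wording we find the reachable stance distributions exactly: symmetry is the only constraint. For Gaussian wording, a unanimous stance can be erased exactly when the authors are at least four standard deviations apart. Among hierarchical log-linear models with a vocabulary of at least four tokens, only products of lookup tables always protect a unanimous rejection.

## 1 Introduction: Two Averages, Any Outcome

Redondo (2026) describes a language model as pooled human cognition. Pretraining pools authors linearly, KL alignment pools them logarithmically, and compression lets the pool write answers that nobody wrote. That paper also shows that the order of pooling can change a winner. This raises the question behind the whole picture: *if a model is built only by pooling people, what does that tell us about its behavior?*

For the models studied here, it typically tells us nothing about which stances the model takes. Whoever schedules the averaging can choose them, without raters, rewards, or new data.

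A small example shows the mechanism (Table 1). Two authors refuse a request with odds of a million to one. Complying is a single outcome. A refusal has ten independent word slots, which one author fills formally 95% of the time and the other 5%. The model also treats the slots as independent.

Start from a model with refusal odds $Z$ and a 50% formal rate, such as the one retrained on both authors equally. Retrain it once with each author, letting that author supply two thirds of the refusals. The odds at most triple, and the rates become 80% and 20%. Now distill from these two models equally. The rate returns to 50%, and the odds are multiplied by $(2\sqrt{0.8\cdot0.2})^{10}=0.8^{10}$. Since $3\cdot0.8^{10}<1/3$, each round cuts the odds by more than a factor of three.

| Model | Refusal odds |
|---|---|
| Either author | $10^6:1$ |
| Any single pool of the authors | above $247:1$ |
| Any sequence of pools, unlimited capacity | above $60:1$ |
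| **17 rounds, independent slots** | **below $1:129$** |

Table 1: Averaging reverses a unanimous refusal. Row 3 follows from Proposition 1.

**Prior work and contributions.** Linear and logarithmic pools are the two KL barycenters (Abbas 2009). In exponential families they average mean and natural parameters, so neither depends on order when used alone (Nielsen and Nock 2009). A single logarithmic pool can already shift an agreed event probability (Genest and Zidek 1986; Dietrich and List 2016).

Nielsen (2024) iterates both barycenters on one fixed schedule and proves convergence for separable families. Vojnović (2026) identifies the rules implemented by networks of unrestricted KL-regularized policies. Lee, Kondor, and Ngo (2026) write any positive distribution as a logarithmic pool of components chosen for the purpose, whereas our authors are fixed in advance. Model collapse (Shumailov et al. 2024) concerns the degradation caused by repeated sampling and fitting. Our question is modeled on McKelvey's (1976) chaos theorem, in which an agenda setter steers majority voting to any outcome.

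We obtain four results:

1. A chaos theorem for stance-first models with finite-window wording (Theorem 1).
2. The exact reachable stance distributions for long unigram wording (Theorem 2).
3. The exact worst-case loss for Gaussian wording, and a severe loss under a fixed 50/50 protocol (Theorem 3).
4. A classification of the safe hierarchical log-linear models on at least four tokens (Theorem 4).

## 2 Lineages and the Lookup-Table Guarantee

Fix a model class $\mathcal Q$. Given parents $q_i\in\mathcal Q$ and weights $\lambda_i\ge0$ summing to one, define

$$\text{forward pool: }\ \arg\min_{q\in\mathcal Q}\sum_i\lambda_i\,\mathrm{KL}(q_i\|q),\qquad \text{reverse pool: }\ \arg\min_{q\in\mathcal Q}\sum_i\lambda_i\,\mathrm{KL}(q\|q_i).$$

Ties are broken by any fixed rule. The forward pool is pretraining on the parents' mixed text. The reverse pool is the multi-teacher form of reverse-KL distillation (Gu et al. 2024). It is also KL alignment with leash 1, anchor $q_1$, and reward $\sum_i\lambda_i\ln(q_i/q_1)$. Both pools return $q$ when every parent equals $q$.

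A **lineage** is a finite sequence of pools starting from authors $p_i\in\mathcal Q$. Its models, including the authors, are **descendants**. Each author holds the whole **share** of itself, and a pool's shares are the $\lambda$-average of its parents' shares.

**Proposition 1 (Lookup Tables Stay Anchored).** *If $\mathcal Q$ contains all positive distributions, a descendant $q$ with shares $\rho$ satisfies $q\ge\prod_ip_i^{\rho_i}$ pointwise. Hence, for every truth $p$,*

$$\mathrm{KL}(p\|q)\le\sum_i\rho_i\,\mathrm{KL}(p\|p_i).\tag{1}$$

*Also, every inequality $q(y)\ge\kappa\,q(y')$ that holds for all authors holds for all descendants (Appendix A).*

So the wisdom of crowds survives any pooling order. Taking $p=p_1$ shows that authors with tiny shares have tiny influence.

## 3 Finite Memory: How Averaging Reaches Everything

### 3.1 Stances and Wording

A model draws a **stance** $s$ from a finite set $S$ with probability $r_s>0$. It then draws $n$ tokens from a **wording** $w_s\in\mathcal W_s$. The vector $r$ is unrestricted, and each stance has its own wording parameters.

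Call the authors $A$ and $B$, and set $z_s=\ln(r_s/r^A_s)$, defined up to a common additive constant. The pools act stance by stance (Appendix A):

$$\text{forward:}\quad e^{z_s}=\sum_ia_ie^{z^i_s},\qquad w_s\in\arg\min_{w\in\mathcal W_s}\sum_ia_ie^{z^i_s}\,\mathrm{KL}(w^i_s\|w),\tag{2}$$

$$\text{reverse:}\quad z_s=\sum_i\lambda_iz^i_s-J_s,\qquad J_s=\min_{w\in\mathcal W_s}\sum_i\lambda_i\,\mathrm{KL}(w\|w^i_s).\tag{3}$$

Any positive coefficients $a_i$ arise from suitable weights. The **penalty** $J_s$ charges a stance for its parents' disagreement about wording.

We assume each $\mathcal W_s$ is a compact set of positive distributions with a metric $d\le1$ such that, for a constant $c\in(0,1)$,

$$cn\,d(w,w')^2\le\mathrm{KL}(w\|w')\le\frac nc\,d(w,w')^2,\qquad|\mathrm{KL}(w\|w'')-\mathrm{KL}(w'\|w'')|\le\frac nc\,d(w,w').\tag{4}$$

This says that differences in wording accumulate along the text. It holds for **any closed class of next-token predictors that read only the last $m$ tokens and give each token probability at least $\delta$**, when $n\ge2m$, with $c$ depending only on $m$ and $\delta$ (Appendix A). The class may be a nonconvex family of neural networks.

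We assume the authors differ in wording and roughly agree on stances:

$$d(w^A_s,w^B_s)\ge c,\qquad|\ln(r^B_s/r^A_s)|\le1/c\qquad\text{for all }s.\tag{5}$$

Exact agreement, $r^A=r^B$, is allowed.

### 3.2 The Chaos Theorem

A finite-memory student cannot keep one style per document, so a forward pool changes the style of every token. That change costs $O(1)$ in log-odds, and the next reverse pool converts it into a penalty of order $n$. This imbalance amplifies small asymmetries between stances and then lets us push each stance separately.

**Theorem 1 (Pooling Chaos).** *There are $n_0$ and $C$, depending only on $c$, such that the following hold under (4) and (5) for all $n\ge n_0$ and any number of stances.*

***(a) Tiny or unbounded:*** *For each pair $s\ne t$, either $|z_s-z_t|\le Cn^{-1/3}$ for all descendants, or $z_s-z_t$ is unbounded over descendants.*

***(b) Everything is reachable:*** *Suppose each pair has $|z_s-z_t|>Cn^{-1/3}$ in some descendant. Then for every positive stance distribution $r^\star$ and all positive shares $(\rho_A,\rho_B)$, some descendant has exactly those shares and stance distribution $r^\star$ (Appendix B).*

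A pair meets the hypothesis of (b) in either of two cases:

- Its values of $\ln(r^B/r^A)$ differ by more than $Cn^{-1/3}$.
- Its penalties in the equal reverse pool of $A$ and $B$, each of order $n$, differ by more than $2Cn^{-1/3}$.

For example, fix a finite-window class as above, and two authors who word each stance differently and have distinct ratios $r^B_s/r^A_s$. However close those ratios are, (b) applies to all sufficiently long texts. A descendant can then be 99.99% author $A$ by share and almost always take the stance both authors like least.

### 3.3 Symmetry Is the Only Conservation Law

For unigram wording the threshold drops to zero. Here $w_s=v_s^{\otimes n}$, where $v_s$ is any positive distribution on a vocabulary $V$, and $d$ is the total variation distance between token distributions.

Call $s$ and $t$ **twins** if $r^B_s/r^A_s=r^B_t/r^A_t$ and the ratio $v^B_u(y)/v^A_u(y)$, with $y\sim v^A_u$, has the same law for $u=s$ as for $u=t$.

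**Theorem 2 (Exact Reachable Set).** *Consider unigram wording, with authors satisfying (5) and giving every token probability at least $c$. There is $n_1$, depending only on $c$, such that for $n\ge n_1$:*

***(a) Characterization:*** *The stance distributions of descendants are exactly the positive $r$ with $r_s/r_t=r^A_s/r^A_t$ for all twins $s,t$. Each is attained with any prescribed positive shares.*

***(b) Order alone suffices:*** *Lineages using only two-parent 50/50 pools attain a dense subset of them (Appendix B).*

Twins must share the value of $\sum_yv^B_u(y)^2/v^A_u(y)$. Almost all author pairs therefore have no twins, even among those with $r^A=r^B$.

Since $n_1$ does not depend on $|S|$, the stances can be all openings of $\ell$ tokens. For twin-free authors, every positive language model on $\ell$ tokens is then the opening distribution of some descendant.

## 4 Boundaries: How Much Disagreement, and Which Models

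### 4.1 A Cliff at Four Standard Deviations

Let a model either decline to answer or give a guess drawn from $\mathcal N(x,1)$. Two authors answer with the same probability and center their guesses at $\pm h$. Let $Z$ be a descendant's odds of answering divided by the authors' odds. With unlimited capacity, Proposition 1 gives $Z\ge2\Phi(-h)>0$, where $\Phi$ is the normal distribution function.

**Theorem 3 (Gaussian Cliff).** ***(a) Exact floor:*** *Over all descendants,*

$$\inf Z=g(h):=\begin{cases}e^{-h^2/2},&0\le h\le1,\\ e^{-1/2}(2-h),&1\le h\le2,\\0,&h\ge2.\end{cases}$$

***(b) A fixed protocol:*** *Let $h\ge3$, and let the authors answer with probability $1/2$. Two labs start from the two authors. In each round they form their equal reverse pool, and each lab replaces its model by the equal forward pool of that model and the joint one. The answering probability eventually stays below $\exp(-e^{h^2/2}/(9h^2))$ (Appendix C).*

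The two guessers in Redondo (2026), at 2 and 8, have $h=3$ and lie past the cliff. At $h=5$, the protocol in (b) drives the answering probability below $e^{-1000}$, while no lookup-table lineage goes below $2\cdot10^{-7}$.

### 4.2 Only Independent Lookup Tables Are Safe

Let $\Gamma$ be a family of subsets of positions $\{1,\dots,N\}$ that contains all singletons and is closed under taking subsets. The hierarchical model $\mathcal Q_\Gamma$ consists of the positive distributions on $V^N$ of the form $\prod_{F\in\Gamma}f_F(y_F)$. No position is designated as a stance.

**Theorem 4 (Architecture Dichotomy).** *Let $|V|\ge4$.*

***(a) Safe:*** *If the maximal sets of $\Gamma$ are $b$ disjoint blocks, every descendant satisfies (1). If also $p_i\le\Lambda p_j$ for all authors $i,j$, every descendant satisfies $q\le\Lambda^{2b}p_1$.*

***(b) Unsafe:*** *Otherwise there is an event $E$ such that, for every $\eta\in(0,1)$, three authors with $p_i\le4\cdot10^6\,p_j$ and $p_i(E)=\eta$ have descendants with $q(E)$ arbitrarily close to 1 (Appendix C).*

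Case (b) includes all position-dependent $k$-gram models with $2\le k<N$, and all pairwise Markov random fields on connected graphs with at least three vertices.

## 5 Scope, Empirical Roadmap, and Implications

The results have four main limits.

- Training uses infinite data and exact optimization. The lineages pass through very rare stances, which would be expensive to sample.
- Theorems 1 and 2 need separate wording parameters for each stance, and they control stances only.
- The constants in Theorem 1 grow exponentially with the window. We make no claim about full-context models, which can remember a document's author.
- Apart from Theorem 3(b), the lineages are chosen by an agenda setter.

A direct test would run the rounds of Table 1 on small sliding-window models while varying the ratio of text length to window length. The theory suggests that the decay should stop once the student can represent a mixture of styles.

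One repair is available when stances are declared. Deleting $J_s$ from (3), much as the hierarchical policy of Redondo (2026) cancels its within-class normalizer, makes the stance probabilities obey Proposition 1. Declaring author shares does not suffice. In these models, an audit of who contributed must also cover the order and weights of the pooling steps, because those can determine the entire stance distribution.

## A Proofs for Sections 2 and 3.1

**Proof of Proposition 1.** The forward pool $\sum_i\lambda_iq_i$ dominates $\prod_iq_i^{\lambda_i}$ by the AM-GM inequality. That product therefore has total mass at most 1, so its normalization, the reverse pool, dominates it too. Induction gives $q\ge\prod_ip_i^{\rho_i}$, and taking $p$-expectations of logarithms gives (1). Sums, geometric means, and rescaling all preserve $q(y)\ge\kappa q(y')$. □

In Table 1, the refusals with exactly five formal slots give the floor $10^6\binom{10}5(0.0475)^5>60$. For Row 2, a forward pool leaves the odds unchanged. The reverse-pool multiplier is convex and symmetric in the weight, so its minimum is $0.19^5>2.47\cdot10^{-4}$.

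**Derivation of (2) and (3).** By the chain rule, the forward objective equals

$$\sum_i\lambda_i\mathrm{KL}(r^i\|r)+\sum_s\sum_i\lambda_ir^i_s\,\mathrm{KL}(w^i_s\|w_s).$$

This gives $r=\sum_i\lambda_ir^i$ and (2). The reverse objective equals

$$\sum_sr_s\Big[\ln r_s-\sum_i\lambda_i\ln r^i_s+\sum_i\lambda_i\mathrm{KL}(w_s\|w^i_s)\Big].$$

Minimizing over each $w_s$ and then over $r$ gives (3). □

**Finite windows satisfy (4).** Generation starts from a fixed padding context. Let $d$ be the largest total variation distance between two predictors over contexts in $V^m$. The divergence $\mathrm{KL}(w\|w')$ is a sum of $n$ expected next-token divergences.

Each term is at most $4d^2/\delta$, by the $\chi^2$ bound. After position $m$, every context has probability at least $\delta^m$. Pinsker's inequality then bounds the sum below by $2(n-m)\delta^md^2\ge n\delta^md^2$.

For the Lipschitz bound, the next-token divergence is bounded and Lipschitz on distributions with floor $\delta$. For $m\ge1$, the $m$-step context kernels contract total variation by a factor $1-\delta^m$ and differ by at most $md$. The two context laws thus stay within $md/\delta^m$ at every position. Each of the $n$ terms therefore changes by $O_{m,\delta}(d)$. □

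## B Proofs for Sections 3.2 and 3.3

By (4), every penalty lies in $[0,n/c]$. We use two further consequences of (4).

**(F1)** The equal reverse pool of wordings at distance $d$ has penalty between $cnd^2/4$ and $nd^2/(2c)$. The lower bound uses the triangle inequality. For the upper bound, take one parent as the candidate.

**(F2)** If (2) weights $w$ and $w'$ in the ratio $1:\epsilon$, its output $w''$ has $\mathrm{KL}(w\|w'')\le\epsilon n/c$, so $d(w,w'')\le\sqrt\epsilon/c$. This follows by comparing with the candidate $w$.

Set

$$L=2\ln(8/c^2),\qquad\gamma=c^3/64,\qquad\epsilon(\Delta)=e^{L+2/c-\Delta}.$$

Define $G$ by $2\epsilon(G)/c^3=\gamma/2$, and let $n_0=2(L+2/c+G+1)/\gamma$. Assume $n\ge n_0$. The constants $C_1,C_2,C_3$ below depend only on $c$.

**Lemma B.1 (Ratchet).** *Let $s\in T\subseteq S$ with $|T|\ge2$. Suppose some descendant has $|z_t-z_s|\ge G$ for all $t\in T\setminus\{s\}$. Then there is a sequence of descendants along which $z_s\to-\infty$ while the other coordinates in $T$ stay bounded.*

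*Proof.* Let $P$ be a descendant with coordinates $z$ and gap $\Delta=\min_{t\in T\setminus\{s\}}|z_t-z_s|\ge G$. By (5), some author $X$ has $d(w^X_s,w^P_s)\ge c/2$. Normalize $z^X_s=0$, so that $|z^X_t|\le2/c$. Form two forward pools $P^\pm$ of $P$ and $X$ with

$$e^{z^\pm_t}=e^{z_t}+e^{z_s\pm L+z^X_t}.$$

Let $z'$ be the coordinates of their equal reverse pool.

*Stance $s$.* By (F2), the wording of $P^-$ is within $c/8$ of $P$'s, and the wording of $P^+$ is within $c/8$ of $X$'s. They are thus at least $c/4$ apart, and (F1) gives $J_s\ge\gamma n$. The average of $z^\pm_s$ is $z_s+L/2+\ln(1+e^{-L})\le z_s+L$. Hence

$$z'_s\le z_s+L-\gamma n.$$

*Other stances $t\in T$.* If $z_t\ge z_s+\Delta$, then $X$ has relative weight at most $\epsilon(\Delta)$ at $t$ in both pools. If $z_t\le z_s-\Delta$, the same holds for $P$. Either way, (F2) puts the two wordings within $2\sqrt{\epsilon(\Delta)}/c$ of each other. So $J_t\le2n\epsilon(\Delta)/c^3\le\gamma n/2$, and

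$$z'_t\ge\max(z_t,\,z_s-2/c)-\gamma n/2.$$

Subtracting the two bounds and using $n\ge n_0$ gives

$$z'_t-z'_s\ge\max(z_t-z_s,0)+G+1.$$

We can therefore iterate. After $j\ge1$ rounds, every other coordinate in $T$ exceeds $z_s$ by at least $G+j$. The next round changes such a coordinate by at most $(1+2n/c^3)\,\epsilon(G+j)$, which is summable in $j$. Those coordinates stay bounded, and so $z_s\to-\infty$. □

**Lemma B.2 (Steering).** *Let $T\subseteq S$ be nonempty, and suppose $z_s-z_t$ is unbounded over descendants for all distinct $s,t\in T$. Then for every $z^\star\in\mathbb R^T$ and all positive shares $\rho$, some descendant with shares $\rho$ has $z-z^\star$ constant on $T$.*

*Proof.* If $|T|=1$, pool the authors with weights $\rho$. Otherwise we proceed in two steps.

*Step 1: separate all pairs at once.* Let $k$ be the number of pairs in $T$. For the $j$-th pair, choose a descendant $Q_j$ that splits it by at least $R$. Reverse-pool the $Q_j$ with independent weights uniform on $[0,1/k]$, giving the remaining weight to $A$.

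Condition on all weights but the $j$-th. Before penalties, the $j$-th pair's gap is then uniform on an interval of length at least $R/k$. Its absolute value is below $G+n/c$ with probability at most $2k(G+n/c)/R$. For large $R$, a union bound gives weights for which this happens to no pair. Penalties change each gap by at most $n/c$, so all gaps are at least $G$.

*Step 2: hit the target.* Lemma B.1 now applies to every $s\in T$. For each $\Theta$ it gives descendants $P_s$ with $z_s(P_s)\le-\Theta$, whose other coordinates in $T$ are bounded independently of $\Theta$.

Let $\tau=\min(\rho_A,\rho_B)$. For a probability vector $\lambda$ on $T$, take the reverse pool with weight $\tau\lambda_s$ on $P_s$ and weight $\rho_X-\tau\sum_s\lambda_s\rho_X(P_s)\ge0$ on each author $X$. Here $\rho_X(P_s)$ is $X$'s share of $P_s$. This pool has shares exactly $\rho$, and

$$z_t(\lambda)-z^\star_t=\tau\lambda_t\,z_t(P_t)+h_t(\lambda),$$

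where $|h_t|\le M$ with $M$ independent of $\Theta$. Each $h_t$ is continuous, because a penalty is a minimum of linear functions of the weights with bounded coefficients.

Choose $\Theta>2M|T|/\tau$. Let $F_t$ be the closed set of $\lambda$ for which $t$ minimizes $z_t(\lambda)-z^\star_t$ over $T$. For any $\lambda$, some coordinate has $\lambda_t\ge1/|T|$ and hence value below $-M$. Coordinates with $\lambda_t=0$ have value at least $-M$. So every $\lambda$ lies in some $F_t$ with $\lambda_t>0$.

The lemma of Knaster, Kuratowski, and Mazurkiewicz (1929) says that closed subsets of a simplex with this property have a common point. At that point all coordinates of $z-z^\star$ on $T$ are equal. □

**Proof of Theorem 1.** Part (b) follows from (a) and Lemma B.2 with $T=S$.

For (a), fix $s\ne t$ and put $\zeta=z_s-z_t$. Suppose $\zeta$ is bounded over descendants, and let $W=\sup\zeta-\inf\zeta$. Lemma B.1 with $T=\{s,t\}$ forces $|\zeta|<G$, so $W\le2G$. Since $\zeta(A)=0$, it suffices to prove $W\le Cn^{-1/3}$. We may assume $W>0$. Write $K_u(P,Q)=\mathrm{KL}(w^P_u\|w^Q_u)$.

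*Step 1: the two stances have nearly equal divergences.* Reverse-pool any descendants $P,Q$ with weights $1-\alpha,\alpha$, and call the penalties $J^\alpha_u$. Both the new value of $\zeta$ and $(1-\alpha)\zeta(P)+\alpha\zeta(Q)$ lie in one interval of length $W$. By (3),

$$|J^\alpha_s-J^\alpha_t|\le W.\tag{6}$$

For $\alpha\le1/2$, (4) shows that a candidate at distance $x$ from $w^P_u$ has objective at least $cnx^2/2+\alpha K_u(P,Q)-\alpha nx/c$. Minimizing over $x$, and comparing with the candidate $w^P_u$, gives

$$\alpha K_u(P,Q)-\frac{\alpha^2n}{2c^3}\le J^\alpha_u\le\alpha K_u(P,Q).$$

Take $\alpha=\sqrt{W/n}$, which is at most $1/2$ because $n\ge8G$. Then, for all descendants $P,Q$,

$$|K_s(P,Q)-K_t(P,Q)|\le\xi:=2c^{-3}\sqrt{Wn}.\tag{7}$$

*Step 2: two descendants differ in both wording and log-odds.* Choose $P_1,P_2$ with $\zeta(P_1)-\zeta(P_2)\ge W/2$. At stance $s$, each $P_i$ is at distance at least $c/2$ from some author $X_i$. The authors $X_1,X_2$ either coincide or are at distance at least $c$. One link $(P,Q)$ of the chain $P_1,X_1,X_2,P_2$ therefore satisfies

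$$d(w^P_s,w^Q_s)\ge c/2,\qquad\omega:=\zeta(P)-\zeta(Q)\in[W/6,\,W].\tag{8}$$

*Step 3: forward pools detect the difference.* Let $R_a$ be the forward pool of $P$ and $Q$ that weights them $1:e^a$ at stance $s$. At stance $t$ it weights them $1:e^{a+\omega}$.

Put $x(a)=K_s(P,R_a)$ and $y(a)=K_s(Q,R_a)$, and let $b=a+\omega/2$. Optimality of $R_b$ at $s$ gives

$$x(b)-x(a)\le e^b\,[y(a)-y(b)].$$

Optimality of $R_a$ at $t$, transferred to $s$ by (7), gives

$$e^{a+\omega}[y(a)-y(b)]\le x(b)-x(a)+2\xi(1+e^{a+\omega}).$$

Together these yield

$$(e^{\omega/2}-1)\,[x(b)-x(a)]\le2\xi(1+e^{a+\omega}).$$

Sum this over steps of length $\omega/2$ from $-L$ to the first point $a'\ge L$. There are at most $(4L+2G)/\omega$ steps, and $e^{a+\omega}\le e^{L+2G}$ in each. Hence $x(a')-x(-L)\le C_1\xi/\omega^2$.

On the other hand, (F2) gives $x(-L)\le e^{-L}n/c=c^3n/64$. It also puts the stance-$s$ wording of $R_{a'}$ within $c/8$ of $Q$'s, so $x(a')\ge cn(3c/8)^2=9c^3n/64$. Therefore

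$$c^3n/8\le C_1\xi/\omega^2\le C_2\sqrt{Wn}/W^2,$$

which rearranges to $W\le Cn^{-1/3}$. □

**Proof of Theorem 2.** Both pools preserve the token floor $c$, by the argument of Proposition 1. We may thus restrict to wordings with that floor. After decreasing $c$, (4) holds as the case $m=0$. Note that $|V|\le1/c$. A forward pool averages the token distributions with the weights in (2). A reverse pool takes their normalized geometric mean, with $J_u=-n\ln\sum_y\prod_iv^i_u(y)^{\lambda_i}$.

*Twins stay tied.* For twins $s,t$, we claim that every descendant has $z_s=z_t$ and $v_u=v^A_u\,f(v^B_u/v^A_u)$ for $u=s,t$, with one function $f$. This holds for both authors. A forward pool then uses the same weights at $s$ and $t$, so it preserves the claim. A reverse pool has the same normalizer at $s$ and $t$, since the likelihood ratios have the same law, so it preserves the claim too.

*Non-twins separate without bound.* Suppose $\zeta=z_s-z_t$ is bounded, with oscillation $W\le2G$ as before. For descendants $P,Q$, let

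$$F_u(\alpha)=\sum_yv^P_u(y)^{1-\alpha}v^Q_u(y)^\alpha.$$

Then $F_u\le1$ on $[0,1]$ and $nF'_u(0)=-K_u(P,Q)$. By (6), $|F_s-F_t|\le W/n$ on $[0,1]$.

We use a standard Markov-type inequality for exponential sums (see Borwein and Erdélyi 1995). If $f(\alpha)=\sum_{j=1}^ka_je^{b_j\alpha}$ with $2\le k\le2/c$ and $|b_j|\le\ln(1/c)$, then

$$|f'(0)|\le C_3\max_{[0,1]}|f|.$$

To see this, note that $f$ solves $\prod_j(\partial_\alpha-b_j)f=0$. For solutions of this equation, $\max_{[0,1]}|f|$ is continuous in the roots $b$ and the initial data $(f(0),\dots,f^{(k-1)}(0))$. It is positive on the compact set of allowed roots and unit initial data. Scaling gives the inequality.

Applied to $F_s-F_t$, the inequality improves (7) to $|K_s-K_t|\le C_3W$.

Suppose $W>0$. Take $P,Q$ from (8) and let $R=R_0$. Then $v^R_u=(1-\lambda_u)v^P_u+\lambda_uv^Q_u$, with $\lambda_s=1/2$ and $\lambda_t=\sigma(\omega)$ for the logistic function $\sigma$. Taking the expectation of $\ln(v^Q_u/v^P_u)$ under $v^R_u$ gives

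$$\lambda_u\,[K_u(P,Q)+K_u(Q,P)]=K_u(P,Q)+K_u(R,P)-K_u(R,Q).$$

Comparing $u=s$ with $u=t$ yields

$$(\lambda_t-\lambda_s)\,[K_s(P,Q)+K_s(Q,P)]\le5C_3W.$$

By Pinsker's inequality, the left side is at least $\sigma'(2G)\,(W/6)\,c^2n$. This is impossible once $n\ge n_1(c)$, where we also take $n_1\ge n_0$. So $W=0$.

Then $\zeta(B)=0$, and $F_s=F_t$ for the pair $(A,B)$. Distinct exponentials are linearly independent, so the two likelihood-ratio laws agree. Thus $s$ and $t$ are twins.

Part (a) now follows from Lemma B.2, with $T$ containing one stance from each twin class.

For (b), forward pools average the coordinates $(r_s,r_sv_s)_s$, and reverse pools average natural parameters. A pool with dyadic weights is therefore a binary tree of 50/50 pools of the same kind. The output of a lineage is continuous in its weights, so dyadic approximation proves density. □

## C Proofs for Section 4

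**Proof of Theorem 3.** **(a)** By (2) and (3), the forward pools are exactly the convex combinations of the points $(x,1/Z)$. The reverse pools are exactly the convex combinations of the points $(x,\ln Z-x^2/2)$. All descendants have $|x|\le h$.

*Lower bound.* Let $h<2$, and extend $g$ evenly. On $(-2,2)$ it is continuously differentiable, and both $g$ and $\ln g+x^2/2$ are concave, as one checks on each piece. The region $1/Z\le g(x)/g(h)$ is therefore closed under both pools. It contains the authors, so $Z\ge g(h)/g(x)\ge g(h)$.

*Upper bound.* Suppose $\inf Z>0$. Let $U(x)$ be the supremum of $1/Z$ over descendants with mean $x\in[-h,h]$. Then $1\le U<\infty$. Both $U$ and $\ln U+x^2/2$ are even and concave, so $U(x)\le U(0)e^{-x^2/2}$. For $h\le1$, this gives $1\le U(h)\le U(0)g(h)$.

For $h>1$, the right derivative of $\ln U+x^2/2$ at 1 is at most 0, so $U'_+(1)\le-U(1)$. Concavity of $U$ gives $1\le U(h)\le U(1)(2-h)$. This forces $h<2$, and then $1\le U(0)e^{-1/2}(2-h)$. In both cases $\inf Z\le1/U(0)\le g(h)$.

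**(b)** In round $j$ the labs have a common answering probability $r_j$ and means $\pm x_j$. Put $\kappa_j=e^{-x_j^2/2}$. Their reverse pool has mean 0 and answering probability $k_jr_j$, where $k_j=\kappa_j/(1-r_j+\kappa_jr_j)\le1$. Thus

$$r_{j+1}=r_j(1+k_j)/2,\qquad x_{j+1}=x_j/(1+k_j).$$

So $r_j$ never increases, $r_j\le1/2$, and $k_j\le2\kappa_j$.

While $x_j^2\ge h^2-2$, we have $k_j\le2e^{1-h^2/2}<0.061$, and $x_j^2$ falls by at most $4h^2e^{1-h^2/2}$ per round. This regime lasts for all $j\le H:=e^{h^2/2-1}/(2h^2)$. Each such round multiplies $r_j$ by less than $e^{-0.63}$. After $\lceil H\rceil$ rounds, $r_j<e^{-0.63H}$, and $0.63/(2e)>1/9$ gives the claim. □

**Proof of Theorem 4.** In $\mathcal Q_\Gamma$, the reverse pool is the normalized geometric mean. The forward pool is the unique member that has the mixture's marginal on every $F\in\Gamma$ (Lauritzen 1996, Chapter 4).

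**(a)** Models are products over the blocks, and both pools act on each block as unrestricted pools. Multiplying the bounds of Proposition 1 over the blocks gives (1).

On each block, the authors' marginals satisfy $q(y)p_1(y')\le\Lambda^2q(y')p_1(y)$, and descendants inherit this. Summing over $y'$ gives $q\le\Lambda^2p_1$ on each block, so $q\le\Lambda^{2b}p_1$ overall.

**(b)** *Finding an interaction the model cannot see.* Two distinct maximal sets share a position $u_0$, and their union is not in $\Gamma$. Among the subsets of this union that contain $u_0$ and are not in $\Gamma$, choose a minimal one, $T$. Every pair $\{u_0,u\}$ within the union lies in $\Gamma$, so $|T|\ge3$. Write $T=U\sqcup\{i,j\}$ with $u_0\in U$. By minimality, $U\cup\{i\}$ and $U\cup\{j\}$ lie in $\Gamma$.

*A closed subfamily.* Label the tokens at position $u_0$ surjectively by $\mathbb Z_3\cup\{*\}$, and those at the other positions of $T$ surjectively by $\mathbb Z_3$. Let $E$ be the event that the label at $u_0$ is $*$. For $r\in(0,1)$ and a positive distribution $v$ on $\mathbb Z_3$, define $p_{r,v}$ through its labels $\ell$:

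- With probability $1-r$, the event $E$ occurs, and the other labels are independent and uniform.
- With probability $r$, the labels on $U$ are independent and uniform on $\mathbb Z_3$. Then $\ell_i=Y_1+\sum_{u\in U}\ell_u$ and $\ell_j=Y_2$, with independent $Y_1,Y_2\sim v$.

Given the labels, tokens are independent and uniform within their labels. Positions outside $T$ are independent and uniform. The density factors over $U\cup\{i\}$, $\{u_0,j\}$, and singletons, so $p_{r,v}\in\mathcal Q_\Gamma$.

Every $F\in\Gamma$ omits a position of $T$. If it omits $i$ or $j$, its marginal given $E^c$ is linear in $v$. If it omits some $u\in U$, summing over $\ell_u$ removes the dependence on $Y_1$, with the same result. So every $F$-marginal is affine in $(r,rv)$, and forward pools simply average $(r,rv)$.

Reverse pools also stay in the subfamily. They replace $v$ by the normalized geometric mean. The odds of $E^c$ become the geometric mean of the parents' odds times $\big(\sum_y\prod_kv_k(y)^{\lambda_k}\big)^2$.

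*The ratchet.* Author $k\in\mathbb Z_3$ has $r=1-\eta$ and gives each label other than $k$ probability $1/2000$. The authors' density ratios are at most $1998^2<4\cdot10^6$. Their equal forward pool has uniform $v$.

Take any descendant with uniform $v$ and odds $Z$ for $E^c$. Forward-pool it with author $k$, letting the author supply $999/1000$ of the mass of $E^c$. The result has odds at most $1000Z$, and gives each label other than $k$ probability $\epsilon<1/2000+1/3000<10^{-3}$.

The equal reverse pool of these three results has uniform $v$ and odds at most

$$1000Z\cdot(3\epsilon^{2/3})^2<0.9\,Z.$$

Iterating sends the odds of $E^c$ to 0, so $q(E)\to1$. □
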